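\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{fullpage}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\wh}{\widehat}
\newcommand{\pihat}{\widehat{\pi}}
\newcommand{\epsopt}{\epsilon_{\mathrm{opt}}}
\newcommand{\norm}[1]{\lVert#1\rVert_\infty}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}

\title{A Chernoff Bound Suffices for the Minimax Optimality of\\
Model-Based Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Agarwal, Kakade and Yang proved that, given a generative model of a
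discounted Markov Decision Process (MDP), any accurate planner run on the
empirical MDP finds an $\epsilon$-optimal policy from a minimax optimal
number of samples. This work gives a short, self-contained proof of their
theorem. The proof uses no absorbing MDPs, no covering or bracketing
argument, no Bernstein inequality and no estimate of any variance. It rests
on two elementary observations. First, the Chernoff bound for a fixed vector
holds without any loss for the optimal value function of the empirical MDP,
even though this function is computed from the same samples. The reason is a
sign comparison between two contractions that differ in one coordinate.
Second, exponentiating the value function turns the Chernoff bound into a
linear Bellman inequality in the true MDP, which gives the optimal dependence
on the horizon directly. The same argument covers the full range of
$\epsilon$ with the sharp logarithmic factor, a strengthening recently
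obtained by Zurek and Chen.
\end{abstract}

\section{Introduction}

Why should a policy that is optimal for a poorly estimated model perform well
in the true one? The cleanest setting for this question is the generative
model of \citet{kearns1999finite}, in which the learner may draw independent
next states from any state-action pair of a Markov Decision Process (MDP). The
\emph{model-based}, or plug-in, approach draws $N$ samples from each pair,
treats the observed frequencies as the transition probabilities, and plans in
the resulting empirical MDP. When $N$ is much smaller than the number of
states, these frequencies can be far from the truth.

Nevertheless, \citet{agarwal2020model} showed that the plug-in approach is
minimax optimal, up to a logarithmic factor, even at such sample sizes. A
proof of this fact has to overcome two obstacles. The empirical value function
depends on the samples, so concentration inequalities for fixed vectors do not
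obviously apply to it. Also, adding up worst-case errors over the horizon
loses a factor of the horizon in the sample size. The established tools for
these obstacles are, respectively, a family of absorbing MDPs and a careful
accounting of variances. This work shows that each can be replaced by an
argument of a few lines.

\subsection{Our Contributions}

Let $\cS$ and $\cA$ be the sets of states and actions, $\gamma$ the discount
factor, $H=1/(1-\gamma)$ the effective horizon and $\delta$ the failure
probability. We prove that $64H^3\epsilon^{-2}\log(2|\cS||\cA|/\delta)$ samples
per pair suffice for the plug-in approach to find an $\epsilon$-optimal
policy, for every $\epsilon\in(0,H]$. A bound of this order is known, and our
contribution is the proof. Table~\ref{tab:proofs} compares it with earlier
ones.

\citet{azar2013minimax} obtained the rate $H^3/\epsilon^2$ for
$\epsilon\le\sqrt{H/|\cS|}$ by combining Bernstein's inequality with a Bellman
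equation for the variance of the return. \citet{agarwal2020model} reached
$\epsilon\le\sqrt H$ with a leave-one-out argument. They make one state
absorbing, locate its value with a crude preliminary bound, and take a union
bound over a grid of candidate values. \citet{li2020breaking} covered all
$\epsilon\le H$ for randomized variants of the planner, using a higher-order
expansion of the error, and \citet{zurek2024plugin} did so for the unmodified
planner.

The closest work, and the most economical earlier proof that we know of, is
that of \citet{zurek2026bracketing}. They were the first to obtain the full
range of $\epsilon$ together with the factor $\log(|\cS||\cA|/\delta)$, and
they prove a matching lower bound for nonadaptive sampling. Their analysis
keeps the absorbing MDPs but removes the grid: the monotonicity of a scalar
Bellman residual lets them control a deviation by its values at two endpoints.
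They then deduce the theorem by an algebraic error decomposition from two
Bernstein-type inequalities, one for the true value function with an empirical
variance, and one for the empirical value function with a true variance.

Our proof simplifies both halves of this argument.
\begin{itemize}
\item \emph{Dependence.} We write the desired tail bound into one coordinate
of the empirical Bellman operator. The fixed point of the new operator does
not depend on the samples at that coordinate, and it violates the tail bound
\emph{if and only if} the empirical value function does. There is no family of
auxiliary MDPs, no parameter to cover or bracket, and no approximation error.
\item \emph{Horizon.} We leave the Chernoff bound in its raw form, as a
logarithmic moment generating function, and exponentiate it. This gives a
linear inequality that can be solved at once. The two Bernstein-type
inequalities and the variance calculations are replaced by one inequality for
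one vector, used with both signs of its parameter.
\end{itemize}
The only probabilistic inequalities used are Markov's inequality and a union
bound over $2|\cS||\cA|$ events.

Several ingredients have precedents. Leaving out the samples of one state is
the idea of \citet{agarwal2020model}, and \citet{li2020breaking} leave out a
single state-action pair. Replacing the cover by an order property of Bellman
residuals is due to \citet{zurek2026bracketing}, and our sign comparison is in
the same spirit. For two policies that differ at one state, that comparison is
a familiar fact about policy iteration (see e.g.\
\citealp{mansour1999complexity}). Our use of it resembles the classical way of
bounding the root of a monotone estimating equation by testing a single point
\citep{huber1964robust}. Exponentiating a value function is standard in
risk-sensitive control \citep{howard1972risk,fei2021exponential}. Expanded to
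second order, our use of it corresponds to the telescoping of variances in
\citet{azar2013minimax}, in the form that \citet{li2024settling} apply to an
empirical value function. We do not use any result of these papers in the
proof.

\begin{table}[t]
\centering
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|l|l|}
\hline
\textbf{Reference} & \textbf{$\epsilon$-Range} &
\textbf{Treatment of Dependence} & \textbf{Tail Bound}\\
\hline
\citet{azar2013minimax} & $(0,\sqrt{H/|\cS|}]$ & uniform convergence &
Bernstein\\
\hline
\citet{agarwal2020model} & $(0,\sqrt H]$ & absorbing MDPs, cover & Bernstein\\
\hline
\citet{li2020breaking} & $(0,H]$ & absorbing MDPs, cover, tie-breaking &
Bernstein\\
\hline
\citet{zurek2024plugin} & $(0,H]$ & absorbing MDPs, cover & Bernstein\\
\hline
\citet{zurek2026bracketing} & $(0,H]$ & absorbing MDPs, bracketing &
Bernstein\\
\hline
This work & $(0,H]$ & equality of two events & Markov\\
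\hline
\end{tabular}
\caption{\small\textbf{Analyses of the Plug-in Approach.} Each gives a total
sample size of $|\cS||\cA|H^3/\epsilon^2$ up to logarithmic factors. The proofs
based on Bernstein's inequality must also bound the variances that it
introduces. \citet{li2020breaking} modify the planner.}
\label{tab:proofs}
\end{table}

\section{Setting}

\paragraph{Markov Decision Process}
An MDP $M=(\cS,\cA,P,r,\gamma)$ has finite sets $\cS$ and $\cA$, a known reward
function $r:\cS\times\cA\to[0,1]$ and a discount factor $\gamma\in(0,1)$. We
view $P$ as a matrix whose row $P_{s,a}$ is the distribution of the next state
after action $a$ in state $s$. A policy is a map $\pi:\cS\to\cA$. Let $P_\pi$
be the square matrix with rows $P_{s,\pi(s)}$, and let $r_\pi(s)=r(s,\pi(s))$.
The value functions of $\pi$ are
\[
V^\pi=(I-\gamma P_\pi)^{-1}r_\pi
\qquad\text{and}\qquad
Q^\pi=r+\gamma PV^\pi .
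\]
The matrix $(I-\gamma P_\pi)^{-1}=\sum_{t\ge0}\gamma^tP_\pi^t$ is nonnegative
and its rows sum to $H=1/(1-\gamma)$, so all values lie in $[0,H]$.

For $Q\in\R^{\cS\times\cA}$, write $V_Q(s)=\max_aQ(s,a)$, and note that
$\norm{V_Q-V_{Q'}}\le\norm{Q-Q'}$. We use the following textbook facts
\citep{puterman1994markov}. Some policy $\pi^\star$ maximizes $V^\pi$ and
$Q^\pi$ in all coordinates at once. Its value functions satisfy
$V^\star=V_{Q^\star}$, and $Q^\star$ is the unique fixed point of the Bellman
operator $Q\mapsto r+\gamma PV_Q$, which is a $\gamma$-contraction for
$\norm{\cdot}$. A policy $\pi$ is \emph{$\epsilon$-optimal} if
$\norm{V^\pi-V^\star}\le\epsilon$.

\paragraph{Generative Model}
For each pair $(s,a)$ we draw $N$ states from $P_{s,a}$, with all draws
independent, and let $\wh P_{s,a}$ be their empirical distribution. The
empirical MDP is $\wh M=(\cS,\cA,\wh P,r,\gamma)$. Its value functions are
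written $\wh V^\pi$, $\wh Q^\pi$, $\wh V^\star$ and $\wh Q^\star$.

\paragraph{Optimization Oracle}
The planner is a black box that returns an $\epsopt$-optimal policy $\pihat$ of
$\wh M$, that is, one with $\norm{\wh V^{\pihat}-\wh V^\star}\le\epsopt$. This
implies $\norm{\wh Q^{\pihat}-\wh Q^\star}\le\epsopt$, so the oracle is exactly
that of \citet{agarwal2020model}, who ask for both inequalities. The policy
may depend on the samples in any way.

\section{Main results}

The difficulty in analyzing $\pihat$ is that it was selected for looking good
on the samples. We avoid any probabilistic statement about $\pihat$ itself. We
prove a concentration inequality for the single vector $\wh V^\star$, and
deduce from it deterministically that $\wh V^\star$ is neither much below
$V^\star$ nor much above $V^{\pihat}$. This gives the following result.

\begin{theorem}\label{thm:main}
Let $\delta\in(0,1)$ and $\epsilon\in(0,(1-\gamma)^{-1}]$, and suppose that
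\[
N\ \ge\ \frac{64\,\gamma\log(2|\cS||\cA|/\delta)}{(1-\gamma)^3\epsilon^2}.
\]
Then, with probability at least $1-\delta$, for every $\epsopt\ge0$ and every
$\epsopt$-optimal policy $\pihat$ of $\wh M$,
\[
V^{\pihat}\ge V^\star-\epsilon-\frac{2\epsopt}{1-\gamma}
\qquad\text{and}\qquad
Q^{\pihat}\ge Q^\star-\epsilon-\frac{2\epsopt}{1-\gamma}.
\]
\end{theorem}

This contains Theorem~1 of \citet{agarwal2020model}, with their absolute
constant equal to $64$. That theorem also assumes $\gamma\ge1/2$ and
$\epsilon\le(1-\gamma)^{-1/2}$, has an extra factor $(1-\gamma)^{-1}$ inside
the logarithm, and has $9$ in place of $2$. Since the planner is arbitrary,
their bounds on running time carry over as well. For comparison, the policy
guarantee of \citet{zurek2026bracketing} is stated for
$N\ge37^2H^3\epsilon^{-2}\log(16|\cS||\cA|/\delta)$ and $\epsopt\le H/N$.

One point about the hypothesis needs care. The statement in
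\citet{agarwal2020model} displays only the $Q$-inequality of their oracle. The
$V$-inequality is their definition of an $\epsopt$-optimal policy and is used
in their proof, and it cannot be dropped. To see this, take two actions, a
state $s_0$ that moves uniformly to one of $m$ states $x_1,\dots,x_m$, and an
absorbing state to which every $x_i$ moves. Let the reward be $1$ for the first
action at each $x_i$, and $0$ otherwise. Let $\pihat$ take the first action only
at those $x_i$, at most $2N$ in number, that were drawn from $s_0$. Then
$\wh Q^{\pihat}=\wh Q^\star$. However, the true values of $\pihat$ at $s_0$ are
at most $2\gamma N/m$ while the optimal ones equal $\gamma$, and the required
$N$ grows only logarithmically in $m$.

\section{Analysis}

We first prove a deterministic lemma that converts a Chernoff-type inequality
into a bound on values. We then show that $\wh V^\star$ satisfies such an
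inequality with high probability, and finally combine the two statements.

\paragraph{Additional Notation}
Products, powers, exponentials, logarithms and inequalities of vectors are
taken componentwise, and a scalar added to a vector is added to each
coordinate. For example, $\log(Pe^{\lambda v})$ is the vector whose $(s,a)$
coordinate is $\log\sum_{s'}P_{s,a}(s')e^{\lambda v(s')}$.

\subsection{Errors in value estimates}

In the following lemma the parameter $\lambda$ may have either sign, so the
lemma gives both upper and lower bounds on $v$.

\begin{lemma}[Exponential change of variables]\label{lemma:exp}
Let $\pi$ be a policy, $v\in[0,H]^{\cS}$, $b\ge0$ and $|\lambda|\le1/(2H)$. If
\begin{equation}\label{eq:hyp}
\lambda v\ \le\ \lambda r_\pi+\gamma\log(P_\pi e^{\lambda v})+b,
\end{equation}
then $\lambda(v-V^\pi)\le2H(\lambda^2H+b)$.
\end{lemma}

\begin{proof}
Put $w=e^{\lambda v}$ and $x=\lambda r_\pi+b$, so that \eqref{eq:hyp} reads
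$we^{-x}\le(P_\pi w)^\gamma$. The tangent line bounds $1-x\le e^{-x}$ and
$t^\gamma\le1+\gamma(t-1)$, for $t>0$, give
$w(1-x)\le1+\gamma P_\pi(w-1)$. Rearranging,
\[
(I-\gamma P_\pi)(w-1)\ \le\ wx\ =\ \lambda r_\pi+\lambda(w-1)r_\pi+bw
\ \le\ \lambda r_\pi+2(\lambda^2H+b).
\]
The last step holds because $|\lambda v|\le|\lambda|H\le1/2$, so that $w\le2$
and $|w-1|\le2|\lambda|H$. We now apply the nonnegative matrix
$(I-\gamma P_\pi)^{-1}$, whose rows sum to $H$, and obtain
\[
\lambda v\ \le\ e^{\lambda v}-1\ \le\ \lambda V^\pi+2H(\lambda^2H+b).\qedhere
\]
\end{proof}

This lemma is where a factor of the horizon is saved. In a single step,
$\log(P_\pi e^{\lambda v})$ can exceed $\lambda P_\pi v$ by an amount of order
$\lambda^2H^2$. Passing to $w$ lets us avoid comparing the two. The price is
that the reward is multiplied by $w$, which costs only order $\lambda^2H$ per
step.

\subsection{Changing one coordinate of the Bellman operator}

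To apply Lemma~\ref{lemma:exp} with $v=\wh V^\star$, we need a Chernoff bound
for $\wh P_{s,a}\wh V^\star$, whose two factors are dependent. The following
fact removes the dependence. Signs take values in $\{-1,0,1\}$.

\begin{lemma}[Sign comparison]\label{lemma:sign}
Let $\cT$ and $\cT'$ be $\gamma$-contractions of
$(\R^{\cS\times\cA},\norm{\cdot})$, with fixed points $Q$ and $Q'$. Suppose
that, on every input, their outputs agree outside one fixed coordinate $z$.
Then $(\cT Q-\cT'Q)(z)$ and $(\cT Q'-\cT'Q')(z)$ have the same sign.
\end{lemma}

\begin{proof}
Let $d=Q(z)-Q'(z)$. For $y\ne z$ we have
$|Q(y)-Q'(y)|=|(\cT Q-\cT Q')(y)|\le\gamma\norm{Q-Q'}$. Since $\gamma<1$, it
follows that $\norm{Q-Q'}=|d|$. The fixed point equations give
\[
(\cT Q-\cT'Q)(z)=d-(\cT'Q-\cT'Q')(z),
\qquad
(\cT Q'-\cT'Q')(z)=d-(\cT Q-\cT Q')(z).
\]
Both right-hand sides are within $\gamma|d|$ of $d$, so both have the sign of
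$d$.
\end{proof}

We take $\cT$ to be the empirical Bellman operator, and obtain $\cT'$ by
replacing one empirical average with the threshold that we hope it does not
cross.

\begin{proposition}\label{prop:chernoff}
Fix a pair $z=(s,a)$, a real number $\lambda\ne0$ and $L>0$. With probability
at least $1-e^{-L}$,
\[
\lambda\wh P_z\wh V^\star\ \le\ \log\big(P_ze^{\lambda\wh V^\star}\big)+\frac LN .
\]
\end{proposition}

\begin{proof}
For $v\in\R^{\cS}$, define
\[
F(v)=\frac1\lambda\Big(\log(P_ze^{\lambda v})+\frac LN\Big).
\]
If $v$ is fixed, then $\E\,e^{N\lambda\wh P_zv}=(P_ze^{\lambda v})^N$, and
Markov's inequality gives
\begin{equation}\label{eq:fixed}
\Pr\big[\lambda\wh P_zv>\lambda F(v)\big]
=\Pr\big[e^{N\lambda\wh P_zv}>e^L(P_ze^{\lambda v})^N\big]\le e^{-L}.
\end{equation}
We must show the same bound for $v=\wh V^\star$. Changing each coordinate of $v$
by at most $t$ multiplies $P_ze^{\lambda v}$ by a factor between
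$e^{-|\lambda|t}$ and $e^{|\lambda|t}$. Hence $|F(v)-F(v')|\le\norm{v-v'}$, and
both of the operators
\[
\cT Q=r+\gamma\wh PV_Q,
\qquad
(\cT'Q)(y)=
\begin{cases}
r(z)+\gamma F(V_Q)&\text{if }y=z,\\
r(y)+\gamma\wh P_yV_Q&\text{if }y\ne z,
\end{cases}
\]
are $\gamma$-contractions. The fixed point of $\cT$ is $\wh Q^\star$. Let $Q'$ be
the unique fixed point of $\cT'$, and put $V'=V_{Q'}$. Since
$(\cT Q-\cT'Q)(z)=\gamma(\wh P_zV_Q-F(V_Q))$ for every $Q$,
Lemma~\ref{lemma:sign} yields the equality of events
\[
\big\{\lambda\wh P_z\wh V^\star>\lambda F(\wh V^\star)\big\}
=\big\{\lambda\wh P_zV'>\lambda F(V')\big\}.
\]
The operator $\cT'$, and therefore $V'$, is determined by the samples at pairs
other than $z$, and these are independent of $\wh P_z$. Conditioning on them and
applying \eqref{eq:fixed} with $v=V'$ shows that the event on the right has
probability at most $e^{-L}$.
\end{proof}

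Note that \eqref{eq:fixed} holds for every $v\in\R^{\cS}$. We therefore need no
bound on $V'$, and no bound on its distance from $\wh V^\star$.

\subsection{The proof of Theorem~\ref{thm:main}}

\begin{proof}
Let $L=\log(2|\cS||\cA|/\delta)$ and $\theta=\epsilon/(8H^2)$. Then
$\theta\le1/(2H)$, and the condition on $N$ says that
$\gamma L/N\le\theta^2H$. Apply Proposition~\ref{prop:chernoff} to every pair,
with $\lambda=\theta$ and with $\lambda=-\theta$, and recall that
$\wh Q^\star=r+\gamma\wh P\wh V^\star$. By a union bound, with probability at
least $1-\delta$,
\begin{equation}\label{eq:event}
\lambda\wh Q^\star\ \le\ \lambda r+\gamma\log\big(Pe^{\lambda\wh V^\star}\big)+\theta^2H
\qquad\text{for }\lambda=\pm\theta .
\end{equation}
We work on this event, and use Lemma~\ref{lemma:exp} twice with
$v=\wh V^\star$.

First take $\lambda=-\theta$ and $\pi=\pi^\star$. Since
$\wh V^\star(s)\ge\wh Q^\star(s,\pi^\star(s))$ and $\lambda<0$, the coordinates
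$(s,\pi^\star(s))$ of \eqref{eq:event} give \eqref{eq:hyp} with $b=\theta^2H$.
Dividing the conclusion of the lemma by $\theta$, we get
\begin{equation}\label{eq:lower}
V^\star-\wh V^\star\ \le\ 4\theta H^2\ =\ \epsilon/2 .
\end{equation}

Next take $\lambda=\theta$ and $\pi=\pihat$. As
$\wh V^{\pihat}(s)=\wh Q^{\pihat}(s,\pihat(s))\le\wh Q^\star(s,\pihat(s))$, the
$\epsopt$-optimality of $\pihat$ implies
\begin{equation}\label{eq:greedy}
\wh V^\star(s)\ \le\ \wh Q^\star(s,\pihat(s))+\epsopt
\qquad\text{for all }s.
\end{equation}
So the coordinates $(s,\pihat(s))$ of \eqref{eq:event} give \eqref{eq:hyp} with
$b=\theta^2H+\theta\epsopt$, and the lemma yields
\begin{equation}\label{eq:upper}
\wh V^\star-V^{\pihat}\ \le\ 4\theta H^2+2H\epsopt\ =\ \epsilon/2+2H\epsopt .
\end{equation}
The sum of \eqref{eq:lower} and \eqref{eq:upper} is the claim for $V^{\pihat}$.
The claim for $Q^{\pihat}$ follows because
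$Q^\star-Q^{\pihat}=\gamma P(V^\star-V^{\pihat})$.
\end{proof}

The planner entered the proof only through \eqref{eq:greedy}. If a policy $\pi$
is known to satisfy just $\norm{\wh Q^{\pi}-\wh Q^\star}\le\epsopt$, then any
policy that is greedy for $\wh Q^{\pi}$ satisfies \eqref{eq:greedy}, and the
conclusion of the theorem holds for that policy.

\section{Conclusion}

The optimal sample complexity of model-based planning follows from the
contraction property of the Bellman operator, Markov's inequality and a change
of variables. We have treated only the worst-case discounted bound. The
variance-based analysis of \citet{zurek2026bracketing} also gives
span-dependent and average-reward guarantees, which we have not attempted to
recover.

The decoupling step may be useful in such problems, because it is not specific
to the Chernoff bound. The equality of events in
Proposition~\ref{prop:chernoff} holds for every threshold $F$ that is
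$1$-Lipschitz for $\norm{\cdot}$. The smallest valid threshold,
$F(v)=\min\{t:\Pr[\wh P_zv>t]\le\delta\}$, has this property, since
$|\wh P_zv-\wh P_zv'|\le\norm{v-v'}$ for every outcome of the samples.
Consequently, if a deterministic function $B$ satisfies
$\Pr[\wh P_zv>B(v)]\le\delta$ for each fixed $v\in\R^{\cS}$, then also
$\Pr[\wh P_z\wh V^\star>B(\wh V^\star)]\le\delta$.

\end{document}
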